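# Complexity of multiclass concept classes induced by discrete Markov networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang proved that, for a non-complete discrete Markov network, the VC dimension and the Euclidean dimension of the induced binary concept class both equal the dimension $r$ of the toric ideal of the network. We extend this theorem to $k$ classes. For each $k\ge3$, and for all but finitely many graphs up to merging twin vertices, the Natarajan dimension is exactly $(k-1)r-s$, where $s$ is the number of configurations of the vertices adjacent to all others. If there is no such vertex, the Euclidean dimension is exactly $(k-1)r$, so the two dimensions differ by one. Our hypothesis is that a graph parameter is at least $\log_2k+\log_2\log_2k+27$, and this threshold is optimal up to the additive constant. With a threshold linear in $k$, the same formulas hold for every prescribed class prior.

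*Keywords:* Markov networks; Multiclass classification; Natarajan dimension; Euclidean dimension; Toric ideal

## 1. Introduction

A Markov network classifier models each class by a distribution that factors over a graph, and predicts the most probable class. Naive Bayes and tree augmented naive Bayes classifiers are familiar examples. For two classes, the complexity of such a family is measured by its Vapnik–Chervonenkis (VC) dimension and its Euclidean dimension. Li and Yang [8, Theorem 3.1] showed that both equal the dimension of the toric ideal of the network, provided that this ideal is nonzero.

For more than two classes, the role of the VC dimension is played by the Natarajan dimension [11]. This leads to three questions. (1) Does the toric ideal still determine the two dimensions? (2) Do they still coincide? (3) How large must the network be, compared with the number of classes?

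Nakamura et al. [10] bounded the Euclidean dimension of Bayesian network classifiers, and Yang and Wu [14] computed it for networks without V-structures. Varando et al. [13] described the discrimination functions of Markov network classifiers by vanishing second differences, a description that we use throughout. All these works concern two classes. For $k$ classes, Daniely et al. [3] showed that affine scores on $\mathbb R^n$ have Natarajan dimension at least $n(k-1)$. Liu and Li [9] recently determined the exact Natarajan dimension of homogeneous linear predictors with pairwise distinct weights on $\mathbb R^n$.

Markov network classifiers are linear predictors restricted to a particular finite set of $0/1$ vectors. Upper bounds survive this restriction, and we claim no novelty for ours. Lower bounds do not survive it, because the points to be shattered can no longer be placed freely. The main contribution of this paper is an exact lower bound on these finite domains.

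Section 2 fixes notation. Section 3 states the main result, which is proved in Section 4. Section 5 applies it to classification error, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Discrete Markov networks

Let $G$ be a simple graph on a finite set $V$. The variable $x_v$ takes values in $\{0,\dots,d_v-1\}$, where $d_v\ge2$, and $\mathcal X$ is the set of configurations. Let $L=L(G)$ be the span of the functions on $\mathcal X$ that depend only on the variables of some complete set. The positive distributions of the network form the set
$$\mathcal P^+=\Big\{e^f: f\in L,\ \sum_xe^{f(x)}=1\Big\}.$$
The space $L$ is the row space of the matrix $A(G)$ that defines the toric ideal $I_{A(G)}$ [4]. By [12, Lemma 4.2],
$$r:=\dim L=\operatorname{rank}A(G)=\dim I_{A(G)}.$$

Call a configuration $\xi$ *basic* if its support $\{v:\xi_v\ne0\}$ is complete. The functions $\prod_{v:\,\xi_v\neq0}1[x_v=\xi_v]$, with $\xi$ basic, span $L$. Their values at the basic configurations form a unitriangular matrix. This gives the first of two standard facts, and the second follows from the definition of $L$.

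**(L1)** Arbitrary values at the basic configurations extend to a unique element of $L$. Thus $r=\sum_K\prod_{v\in K}(d_v-1)$, summed over all complete sets $K$, including $\emptyset$.

**(L2)** If $v\notin J$ has no neighbour in $J$, then the change in $f\in L$ caused by altering $x_v$ does not depend on the variables in $J$.

### 2.2. Two parameters of the network

A vertex is *universal* if it is adjacent to all others. Let $s$ be the product of $d_v$ over the universal vertices, so that $s=1$ if there are none. Deleting them leaves a graph $G'$ without universal vertices. The space $L(G)$ is a direct sum of $s$ copies of $L(G')$, one for each configuration of the deleted vertices.

Let $\psi(G)$ be the largest number of disjoint nonempty complete sets such that between any two of them there is a non-adjacent pair of vertices. Then $\psi(G)\ge2$ exactly when $G$ is not complete, which is the hypothesis $I_{A(G)}\neq\{0\}$ of [8].

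Clearly $\psi(G)$ is at least the independence number of $G$. It is also at least the achromatic number of the complement of $G$. This is the largest number of colours in a proper colouring in which every two colours meet on an edge.

Two vertices with the same closed neighbourhood are *twins*. Merging twins into one variable changes none of $\mathcal X$, $L$ and $s$.

### 2.3. Concept classes, Natarajan dimension, and Euclidean dimension

Throughout, $\arg\max$ denotes the least maximizing index. For a positive prior $\pi=(\pi_1,\dots,\pi_k)$, put
$$\mathcal C_k^\pi=\{x\mapsto\arg\max_j\pi_jP_j(x):P_1,\dots,P_k\in\mathcal P^+\},\qquad \mathcal C_k=\bigcup_\pi\mathcal C_k^\pi .$$

A class $\mathcal C$ *shatters* the points $x^1,\dots,x^m$ if there are labels $a_i<b_i$ such that every choice of $h(x^i)\in\{a_i,b_i\}$, $1\le i\le m$, is realized by some $h\in\mathcal C$. The Natarajan dimension $\operatorname{Ndim}\mathcal C$ is the largest such $m$.

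The Euclidean dimension $\operatorname{Edim}\mathcal C$ is the least $m$ for which there are vectors $\mathbf u_h,\mathbf v_{x,j}\in\mathbb R^m$ with $h(x)=\arg\max_j\mathbf u_h^T\mathbf v_{x,j}$ for all $h\in\mathcal C$ and $x\in\mathcal X$. For $k=2$ and uniform $\pi$, these definitions give the concept class and the two dimensions studied in [8].

### 2.4. Scores and ties

A *score* is an element of
$$W=W(G)=L^k/\{(f,\dots,f):f\in L\},\qquad D:=\dim W=(k-1)r.$$
We write scores through representatives, and we regard the unit vectors $e_j\in\mathbb R^k$ as constant scores.

A score $F$ defines the concept $h_F(x)=\arg\max_jF_j(x)$. Normalizing constants can be absorbed into the prior, so $\mathcal C_k=\{h_F:F\in W\}$. Subtracting $j\delta$ from $F_j$, for small $\delta>0$, shows that each concept has a score with a unique maximizer at every point.

A point $x$ is an *$\{a,b\}$-tie* of $F$ if $\max_jF_j(x)$ is attained at exactly the two indices $a$ and $b$. Put
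$$E(F)=\{H\in W: H_a(x)=H_b(x)\text{ whenever $x$ is an $\{a,b\}$-tie of }F\}.$$
We call a nonzero score $F$ *rigid* if $E(F)=\mathbb RF$.

## 3. Main result

**Theorem 3.1.** *Consider a discrete Markov network with graph $G$ and arbitrary levels $d_v\ge 2$, and let $r=\dim I_{A(G)}$.*

*(i) If $\psi(G)\ge2$, then $\operatorname{Ndim}\mathcal C_2^\pi=\operatorname{Edim}\mathcal C_2^\pi=r$ for every $\pi$.*

*(ii) If $k\ge3$ and $\psi(G)\ge\log_2k+\log_2\log_2k+27$, then*
$$\operatorname{Ndim}\mathcal C_k=(k-1)r-s<\operatorname{Edim}\mathcal C_k\le(k-1)r.\tag{1}$$
*In particular, if $G$ has no universal vertex, then*
$$\operatorname{Ndim}\mathcal C_k+1=\operatorname{Edim}\mathcal C_k=(k-1)\dim I_{A(G)}.$$

*(iii) If $k\ge3$ and $\psi(G)\ge k+26$, then the conclusions of (ii) hold for $\mathcal C_k^\pi$, for every $\pi$.*

Part (i) with the uniform prior is the theorem of Li and Yang, and other priors need only a short argument. The substance lies in (ii) and (iii).

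**Corollary 3.1.** *For each $k\ge3$, formula (1) holds for all but finitely many twin-free graphs, whatever the levels of the variables.*

*Proof.* Hell and Miller [6] proved that, for each $t$, only finitely many graphs with pairwise distinct open neighbourhoods have achromatic number at most $t$. Apply this to the complement of $G$. □

**Example 3.1.** The threshold in (ii) is optimal up to the additive constant. For $n\ge2$ isolated binary vertices we have $\psi=n$, $r=n+1$ and $s=1$. Formula (1) then requires $2^n\ge(k-1)(n+1)-1\ge kn/2$. This gives first $n\ge\log_2k$, and then $n\ge\log_2k+\log_2\log_2k-1$.

Many levels cannot make up for a small graph, so the exceptions in Corollary 3.1 persist for large alphabets.

**Proposition 3.1.** *If $G$ consists of two isolated vertices and $k\ge3$, then $\operatorname{Ndim}\mathcal C_k\le(k-1)r-2$ for all $d_1,d_2$.*

## 4. Proof of Theorem 3.1 and related results

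We construct a rigid score on a subgraph, extend it to the whole network, and perturb it to shatter its ties. We then treat prescribed priors and upper bounds.

### 4.1. Bounding Natarajan dimension by the ties of a score

**Lemma 4.1.** *For every score $F$, some set of $D-\dim E(F)$ points is shattered by the concepts $h_{F'}$ with $F'$ in any given neighbourhood of $F$.*

*Proof.* Choose $D-\dim E(F)$ ties $x^i$, with label pairs $\{a_i,b_i\}$, such that the functionals $H\mapsto H_{b_i}(x^i)-H_{a_i}(x^i)$ are linearly independent. Every sign pattern of these functionals is attained by some $H$. For small $\delta>0$, the score $F+\delta H$ breaks the ties according to this pattern, while all other labels stay strictly lower. □

### 4.2. A rigid score on a subgraph

In Sections 4.2–4.4, let $k\ge3$ and $\psi(G)\ge\ell+22$. Suppose that the words $c_3,\dots,c_k\in\{0,1\}^\ell$ satisfy
$$\rho(c_i,c_j)\ge3\quad(i\ne j),\qquad \rho(c_3,c_j)\ge5\quad(j\ne3),\tag{2}$$
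where $\rho$ is Hamming distance. We write $|\cdot|$ for Hamming weight.

Take $\ell+22$ complete sets as in the definition of $\psi$. Denote $\ell+20$ of them by $Q_i$, $i\in I_1\sqcup I_2\sqcup I_3$, where $|I_1|=|I_2|=10$ and $|I_3|=\ell$. For each pair $i\ne m$, mark non-adjacent vertices $v_{im}\in Q_i$ and $v_{mi}\in Q_m$.

Fix $i_1\in I_1$ and $i_2\in I_2$. From one remaining set take a vertex $u$ with a non-neighbour in $Q_{i_1}$. From the other take a vertex $u'$ with a non-neighbour in $Q_{i_2}$. Mark these two non-neighbours as well. Remove the unmarked vertices from each $Q_i$, and put $T=\{u,u'\}\cup\bigcup_iQ_i$. No vertex of $T$ is universal.

Let $z_i\in\{0,1\}$ be the parity of the number of nonzero variables in $Q_i$. Since $Q_i$ is complete, $z_i\in L$. Write $z=(y,y',w)$ according to $I_1,I_2,I_3$, and put
$$(B_1,B_2)=\begin{cases}(x_ux_{u'},\ x_u)&\text{if $u$ and $u'$ are adjacent},\\ (x_u+x_{u'},\ x_u+x_{u'})&\text{otherwise},\end{cases}$$
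where nonzero values of $x_u$ and $x_{u'}$ are read as $1$. Define a score $F^T$ of the induced subgraph $G[T]$ by
$$F^T_1=|y|-7+B_1,\qquad F^T_2=|y'|-7+B_2,\qquad F^T_j=-\rho(w,c_j)\quad(j\ge3).$$
As an element of $W(G[T])$, it depends on every variable in $T$.

**Lemma 4.2.** *For all $p_1,p_2\in\{-1,0,1,2\}$, the score $F=F^T+p_1e_1+p_2e_2$ is rigid for $G[T]$.*

*Proof.* It suffices to treat binary variables. Indeed, the binary case shows that each $H\in E(F)$ is a multiple of $F$ on every box $\prod_v\{0,a_v\}$ with all $a_v\ne0$. Two boxes that differ in one $a_v$ share a face on which $F$ is nonzero, so all the multiples agree.

For fixed $x_u,x_{u'}$, we have $F_1=|y|-n_1$ and $F_2=|y'|-n_2$ with $3\le n_1,n_2\le8$. Thus both take every integer value from $-3$ to $2$. Moreover, $|y|\le1$ implies $F_1\le-2$, and $|y'|\le1$ implies $F_2\le-2$. By (2), $F$ has the following ties.

- **(T1)** A point with $F_1=F_2\ge1$ is a $\{1,2\}$-tie.
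- **(T2)** Let $\rho(w,c_j)=t$, where $t\le1$, or $t=2$ and $j=3$. A point with $F_1=-t>F_2$ is a $\{1,j\}$-tie, and a point with $F_2=-t>F_1$ is a $\{2,j\}$-tie.

*Step 0: reduction by symmetry.* Let $\Gamma$ be the group of maps that flip an even number of variables in each $Q_i$. It fixes $F$ and acts on $E(F)$ by commuting involutions. So it suffices to show that each common eigenvector $H\in E(F)$ is a multiple of $F$.

Every character of $\Gamma$ extends to the group of all flips in $\bigcup_iQ_i$. Hence
$$H=(-1)^{\sum_{v\in S}x_v}\,\tilde H(z,x_u,x_{u'})$$
for some $S\subseteq\bigcup_iQ_i$, and $\tilde H$ satisfies the same tie equations as $H$.

Give the vertices of $S$ the sign $-1$ and all others the sign $1$. Let $\epsilon_{im}$ be the sign of $v_{im}$, and let $\epsilon,\epsilon'$ be the signs of the marked non-neighbours of $u,u'$. We are free to *switch* an index $i$, that is, to replace $S$ by $S\triangle Q_i$. This reverses all signs in $Q_i$ and multiplies $\tilde H$ by $(-1)^{z_i}$.

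Let $\tau_i,\tau_u,\tau_{u'}$ flip $z_i,x_u,x_{u'}$, respectively. By (L2), every difference $f=\tilde H_a-\tilde H_b$ satisfies
$$(\tau_i-\epsilon_{im})(\tau_m-\epsilon_{mi})f=0\qquad(i\ne m),\tag{3}$$
$$(\tau_u-1)(\tau_{i_1}-\epsilon)f=0,\qquad(\tau_{u'}-1)(\tau_{i_2}-\epsilon')f=0.\tag{4}$$
Solutions of (3) obey two rules.

- **(R1)** If $f$ vanishes at three corners of a two-dimensional face, it vanishes at the fourth. By induction, $f$ vanishes on a subcube if it vanishes there on a Hamming ball of radius one, or on two consecutive weight levels.
- **(R2)** If $f(\tau_iz)=f(\tau_i\tau_mz)=0$, then $f(\tau_mz)=\epsilon_{mi}f(z)$.

Steps 1 and 2 show that, after switching, there are constants $\lambda_j$ such that
$$\tilde H_1-\tilde H_j=\lambda_jF_1,\qquad\tilde H_2-\tilde H_j=\lambda_jF_2\qquad\text{on }\{w=c_j\}.\tag{5}$$

*Step 1: one slice.* Consider a slice on which $x_u$, $x_{u'}$ and $w=c_j$ are fixed. Put $f=\tilde H_1-\tilde H_j$ and $f'=\tilde H_2-\tilde H_j$. By (T2), $f=0$ when $F_1=0$ and $|y'|\le1$. By (R1), $f=0$ whenever $F_1=0$. By (R2),
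$$\tau_mf=\epsilon_{mi}f\quad\text{at points with }F_1=1,\ y_i=1\qquad(i\in I_1,\ m\in I_2).\tag{6}$$
The symmetric statements hold for $f'$.

Thus $|f|$ is independent of $y'$ on $\{F_1=1\}$, and $|f'|$ is independent of $y$ on $\{F_2=1\}$. By (T1), both equal one constant. If this constant is zero on every slice, then (R1) gives (5) with all $\lambda_j=0$. So assume, until the end of Step 2, that it is nonzero on some slice.

Any two coordinates of $y$ equal $1$ together at some point with $F_1=1$. By (6), for $m\in I_2$ the sign $\epsilon_{mi}$ is therefore independent of $i\in I_1$. The same holds with $I_1$ and $I_2$ exchanged. Switch so that all these signs are $1$. Then each slice has a number $\lambda$ with $f=\lambda$ on $\{F_1=1\}$ and $f'=\lambda$ on $\{F_2=1\}$.

For distinct $i,m\in I_1$, equation (3) gives $f=(\epsilon_{im}+\epsilon_{mi})\lambda$ at the points with $F_1=2$ and $y_i=y_m=1$. The same holds for $f'$ and $I_2$. The ties with $F_1=F_2=2$ now show that $\epsilon_{im}+\epsilon_{mi}$ has a single value $\kappa$ for all pairs inside $I_1$ or inside $I_2$. Applying (3) for $i,m\in I_1$ to $f'$ on $\{F_2=1\}$ gives $(1-\epsilon_{im})(1-\epsilon_{mi})=0$. Hence $\kappa\in\{0,2\}$.

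Put $\omega(n)=n$ if $\kappa=2$, and $\omega(n)=n\bmod2\in\{0,1\}$ if $\kappa=0$. Then $\omega(F_1)$ satisfies (3) for pairs in $I_1$, and $\omega(F_2)$ does so for pairs in $I_2$. By (R1), on every slice,
$$f=\lambda\,\omega(F_1),\qquad f'=\lambda\,\omega(F_2).$$

*Step 2: the vertices $u$ and $u'$.* Fix $j$ and write $\lambda=\lambda(x_u,x_{u'})$. Suppose that $\kappa=0$. If $\epsilon=1$, then by (4) flipping $x_u$ preserves $(\tau_{i_1}-1)f=\lambda(-1)^{F_1}$. If $\epsilon=-1$, it preserves both $(\tau_{i_1}+1)f=\lambda$ and $(\tau_{i_1}+1)f'=2\lambda\,\omega(F_2)$. In either case:

- a flip of $x_u$ that preserves $B_1$ preserves $\lambda$;
- a flip of $x_u$ that changes both $B_1$ and $B_2$ by one turns $\lambda$ into $-\lambda$ (when $\epsilon=-1$, both values are zero).

The same holds for $x_{u'}$, with $B_1$ and $B_2$ exchanged. If $u$ and $u'$ are adjacent, these rules give
$$\lambda(0,1)=\lambda(0,0)=\lambda(1,0)=\lambda(1,1)=-\lambda(0,1).$$
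If they are not adjacent, the rules give $\lambda=(-1)^{x_u+x_{u'}}\lambda(0,0)$. Then (L2), applied at a point with $x_u=x_{u'}=0$ and $F_1=0$, gives $0=(\tau_u-1)(\tau_{u'}-1)f=2\lambda(0,0)$. In both cases $\lambda$ vanishes on all slices, contrary to our assumption.

Hence $\kappa=2$. At points with $y_{i_1}=0$, equation (4) says that $\lambda\,(1+(1-\epsilon)F_1)$ is independent of $x_u$. Compare values if $\epsilon=1$, and slopes in $|y|$ if $\epsilon=-1$. It follows that $\lambda$ is independent of $x_u$, and likewise of $x_{u'}$. This proves (5).

*Step 3: if $\lambda_3=0$, then $H=0$.* Put $g=\tilde H_1-\tilde H_2$, and let $\Omega$ be the set of points with $(F_1,F_2)=(2,1)$. From $\Omega$ we reach a tie (T1) by flipping a coordinate $i\in I_1$ with $z_i=1$, or a coordinate $i\in I_2$ with $z_i=0$. Each $i\in I_1\cup I_2$ is available in this way at some point of $\Omega$, and there (R2) gives
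$$\tau_mg=\epsilon_{mi}\,g\qquad(m\in I_3).\tag{7}$$
So $|g|$ is independent of $w$ on $\Omega$. Since $g=\lambda_j$ on $\Omega\cap\{w=c_j\}$, all $|\lambda_j|$ are equal.

Suppose that they vanish, and fix $x_u,x_{u'}$. By (5) and (T1), $g$ vanishes on the ball of radius one around a point with $F_1=F_2=1$ and $w=c_3$. By (5) and (T2), $\tilde H_1-\tilde H_j$ vanishes on the ball of radius one around a point with $F_1=-1>F_2$ and $w=c_j$. By (R1), $H=0$.

*Step 4: if $\lambda_3\ne0$, then all signs can be made $1$.* Steps 1 and 2 have achieved $\epsilon_{im}=1$ for $i,m\in I_1\cup I_2$. By (7), for $m\in I_3$ the sign $\epsilon_{mi}$ is independent of $i\in I_1$, and we switch $m$ to make it $1$. This affects only the signs of the $\lambda_j$. Now put $\lambda=\lambda_3$.

Then $g=\lambda$ on all of $\Omega$. So (7) gives $\epsilon_{mi}=1$ for $i\in I_2$ too. Also, (3) gives $(1-\epsilon_{mm'})(1-\epsilon_{m'm})=0$ for distinct $m,m'\in I_3$. Consequently $F_1$ and $F_2$ satisfy all the equations (3), and so does
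$$q=\lambda F_1-(\tilde H_1-\tilde H_3).$$

By (5), $q$ vanishes on $\{w=c_3\}$. For $m\in I_3$ and $i\in I_1\cup I_2$, rule (R2) therefore gives $\tau_iq=\epsilon_{im}q$ on $\{w=\tau_mc_3\}$. On that set, (T2) gives $q=-\lambda$ whenever $F_1=-1$ and $|y'|\le1$. Thus $\epsilon_{im}=1$ for $i\in I_2$. Exchanging the classes $1$ and $2$ gives the same for $i\in I_1$. Hence $q=-\lambda$ on all of $\{w=\tau_mc_3\}$.

For distinct $m,m'\in I_3$, equation (3) now gives $q=-(\epsilon_{mm'}+\epsilon_{m'm})\lambda$ on $\{w=\tau_m\tau_{m'}c_3\}$. This set contains a tie with $F_1=-2>F_2$, where $q=-2\lambda$. So $\epsilon_{mm'}=\epsilon_{m'm}=1$.

Finally, apply (4) to $\tilde H_1-\tilde H_3=\lambda F_1$ on $\{w=c_3\}$. Since $B_1$ depends on both $x_u$ and $x_{u'}$, we obtain $\epsilon=\epsilon'=1$.

Every vertex of $\bigcup_iQ_i$ is marked, so $S=\emptyset$. Thus $H-\lambda F$ is a $\Gamma$-invariant element of $E(F)$ whose constant $\lambda_3$ is zero. By Step 3, $H=\lambda F$. □

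### 4.3. Extension to the whole network

Ignoring the variables outside $T$ need not preserve rigidity: a vertex adjacent to all of $T$ could rescale $F^T$ without breaking a tie. The translations allowed in Lemma 4.2 remove this freedom.

**Lemma 4.3.** *There is a score $F\in W(G)$ with $\dim E(F)=s$ that equals $F^T$ when all variables outside $T$ are zero.*

*Proof.* A rigid score of $G'$, regarded as a score of $G$, has $\dim E(F)=s$. So we may assume that $G$ has no universal vertex.

Put $U=V\setminus T$. Two-colour a spanning forest of the complement of $G[U]$ by $\gamma:U\to\{1,-1\}$. Each vertex of $U$ with a non-neighbour in $U$ then has one of the opposite colour. For a configuration $\xi$ of $U$, let $\gamma(\xi)$ be the sum of $\gamma$ over its support.

By (L1), there is $R\in L(G[U])^k$ whose value at each basic $\xi$ is $0$, $e_1$ or $e_2$, according as $\gamma(\xi)\equiv0$, $1$ or $2\pmod3$. Define
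$$F(\cdot,\xi)=F^T+R(\xi).$$

Let $H\in E(F)$. By Lemma 4.2, $H(\cdot,\xi)=c(\xi)F(\cdot,\xi)$ for each basic $\xi$, with $c(\xi)\in\mathbb R$. After subtracting a multiple of $F$, we have $c(0)=0$. We prove that $c(\xi)=0$ by induction on the size of the support $K$ of $\xi$. Then $H=0$ by (L1). Choose $v\in K$.

*Case 1: $v$ has a non-neighbour $v'\in T$.* Obtain $\xi'$ from $\xi$ by setting $x_v=0$. By induction, $H(\cdot,\xi)-H(\cdot,\xi')=c(\xi)F(\cdot,\xi)$. By (L2) this is independent of $x_{v'}$, whereas $F^T$ is not. So $c(\xi)=0$.

*Case 2: $v$ is adjacent to all of $T$.* Then $v$ has a non-neighbour $v'\in U$ with $\gamma(v')=-\gamma(v)$, and $v'\notin K$. Let $J$ be the set of non-neighbours of $v'$ in $K$, so that $v\in J$. Obtain $\xi'$ from $\xi$ by setting the variables in $J$ to zero. Obtain $\eta$ and $\eta'$ from $\xi$ and $\xi'$ by setting $x_{v'}=1$. Both $\xi'$ and $\eta'$ are basic, and $c(\xi')=0$.

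By (L2), $R(\eta)=R(\xi)+R(\eta')-R(\xi')$. This is one of the translations in Lemma 4.2, so $H(\cdot,\eta)=c(\eta)F(\cdot,\eta)$ for some $c(\eta)$. Applying (L2) to $H$ gives
$$c(\eta)\big(F^T+R(\eta)\big)=c(\xi)\big(F^T+R(\xi)\big)+c(\eta')\big(F^T+R(\eta')\big).$$
Since $F^T$ is not constant, $c(\eta)=c(\xi)+c(\eta')$. Therefore, modulo $(1,\dots,1)$,
$$c(\xi)\big(R(\eta')-R(\xi')\big)+c(\eta')\big(R(\xi)-R(\xi')\big)=0.$$
The first difference is nonzero. If $|J|\ge2$, then $c(\eta')=0$ by induction, and so $c(\xi)=0$. If $J=\{v\}$, then $R(\xi),R(\xi'),R(\eta')$ are $0,e_1,e_2$ in some order. As $k\ge3$, the two differences are linearly independent modulo $(1,\dots,1)$, and again $c(\xi)=0$. □

### 4.4. Prescribed priors

Take $\ell=k+4$, and let $c_j$ have support $\{j-2,\,j-1,\,j+2,\,j+4\}$. These supports are translates of $\{0,1,4,6\}$, whose positive differences are distinct. So any two of them share at most one element, and (2) holds. The words are linearly independent, since their supports have distinct least elements.

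**Lemma 4.4.** *With these words, let $F$ be the score of Lemma 4.3. Then $h_{F'}\in\mathcal C_k^\pi$ for every $\pi$ and every $F'\in L^k$ sufficiently close to $F$.*

*Proof.* Let $\mathcal Y\subseteq\mathcal X$ be the cube on which one chosen variable of each $Q_i$ lies in $\{0,1\}$ and all other variables are zero. The parities $z$ are coordinates on $\mathcal Y$. Let $\nu(x)$ count the variables that violate these restrictions, and put
$$g=2-\tfrac12|z|-M\nu\in L.$$
For large $M$, each $F_j+g$ has maximum $0$, attained at a single point $x^j\in\mathcal Y$. In the coordinates $(y,y',w)$, these points are
$$x^1=(\mathbf 1,0,0),\qquad x^2=(0,\mathbf 1,0),\qquad x^j=(0,0,c_j)\quad(j\ge3).$$
They are linearly independent, so there are $l_1,\dots,l_k\in L$ with $l_i(x^j)=1[i=j]$.

Fix a small $\delta>0$ and let $\|F'-F\|_\infty<\delta/2$. For $\theta\in[-\delta,\delta]^k$, the function $f_j^\theta=F_j'+g+\sum_i\theta_il_i$ is still maximal at $x^j$, and its maximum is within $\delta/2$ of $\theta_j$. Put
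$$\Lambda_j(\theta)=\beta^{-1}\log\Big(\pi_j^{-1}\sum_xe^{\beta f_j^\theta(x)}\Big).$$
This differs from $\max_xf_j^\theta(x)$ by at most $\beta^{-1}\log(|\mathcal X|/\pi_j)$. For large $\beta$, therefore, $\Lambda_j<0$ on the face $\theta_j=-\delta$ and $\Lambda_j>0$ on the face $\theta_j=\delta$.

By the Poincaré–Miranda theorem [7], continuous functions with these boundary signs have a common zero $\theta$. Then $P_j=\pi_j^{-1}e^{\beta f_j^\theta}$ belongs to $\mathcal P^+$ for each $j$, and $\arg\max_j\pi_jP_j=h_{F'}$. □

### 4.5. Upper bounds and Euclidean dimension

Pairing $F\in W$ with the functionals $F\mapsto F_j(x)-F_1(x)$ embeds $\mathcal C_k$ in dimension $D$. Thus
$$\operatorname{Edim}\mathcal C_k^\pi\le\operatorname{Edim}\mathcal C_k\le D.\tag{8}$$
The next lemma adapts the usual proof that the VC dimension is at most the Euclidean dimension [10]. Its extra point is an instance of antipodal shattering [1].

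**Lemma 4.5.** *Let $\mathcal C$ shatter $x^1,\dots,x^m$ with labels $a_i<b_i$. In any embedding of $\mathcal C$, the vectors $\phi_i=\mathbf v_{x^i,b_i}-\mathbf v_{x^i,a_i}$ are linearly independent. If the shattering concepts can all be chosen with label $2$ at a point $x^0$, then $\operatorname{Edim}\mathcal C\ge m+1$.*

*Proof.* In the second case, include $\phi_0=\mathbf v_{x^0,2}-\mathbf v_{x^0,1}$. Suppose that $\sum_i\mu_i\phi_i=0$ is a nontrivial relation. We may assume that some coefficient is positive, and that $\mu_0\ge0$ if it is present. Choose a shattering concept $h$ with label $b_i$ where $\mu_i>0$ and label $a_i$ elsewhere. Ties go to the smaller label, so each $\mu_i\mathbf u_h^T\phi_i$ is nonnegative, and it is positive when $\mu_i>0$. This contradicts the relation. □

The following bound uses only the linearity of scores (compare [9]). We include a proof for completeness.

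**Lemma 4.6.** *For every $G$ and every $k\ge3$, $\operatorname{Ndim}\mathcal C_k\le D-s$.*

*Proof.* It suffices to prove the bound $D-1$ for every graph, and then apply it to each of the $s$ copies of $G'$.

Suppose that $x^1,\dots,x^D$ are shattered. By Lemma 4.5, the functionals $\phi_i(F)=F_{b_i}(x^i)-F_{a_i}(x^i)$ are coordinates on $W$. For each $\sigma\in\{\pm1\}^D$, choose a score $F^\sigma$ whose unique maximizer at $x^i$ is $b_i$ if $\sigma_i=1$, and $a_i$ otherwise. For $t\in[-1,1]^D$, put
$$\Phi(t)=\sum_\sigma\Big(\prod_i\frac{1+\sigma_it_i}2\Big)F^\sigma.$$
If $t_i=\pm1$, then $\Phi(t)$ has a unique maximizer at $x^i$, and $t_i\phi_i(\Phi(t))>0$.

On the boundary of the cube, the straight homotopy from $\Phi$ to the identity therefore avoids $0$. So this boundary map has degree one, and its image meets every open ray from $0$. But the nonzero constant score $e_1+e_2$ has a unique maximizer nowhere, a contradiction. □

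**Proof of Theorem 3.1.** (ii) Put $n=\psi(G)-24$ and $t=\log_2k+\log_2\log_2k+3$. Then $n\ge t$ and $t\le4\log_2k$. The shortened Hamming code of length $n$ [5] has minimum distance at least $3$, and its size is
$$2^{n-\lceil\log_2(n+1)\rceil}\ge\frac{2^n}{2n}\ge\frac{2^t}{2t}\ge k.$$
Take $k-2$ of its words, and append $11$ to the first and $00$ to the others. This gives (2) with $\ell=n+2=\psi(G)-22$.

Lemmas 4.1, 4.3 and 4.6 now give $\operatorname{Ndim}\mathcal C_k=D-s$. The score $F$ of Lemma 4.3 has the unique maximizer $2$ at a point with $y=0$, $y'=\mathbf 1$ and all variables outside $\bigcup_iQ_i$ zero. So do all nearby scores. Lemma 4.5 and (8) give the rest of (1).

(iii) Use the words of Section 4.4 instead. By Lemma 4.4, the concepts used for both lower bounds lie in $\mathcal C_k^\pi$. The upper bounds are inherited from $\mathcal C_k$.

(i) Let $f\in L$ take both signs, and put $Z(\theta)=\sum_xe^{\theta f(x)}$. As $\theta\to\mp\infty$, the ratio $Z(\theta+\beta)/Z(\theta)$ tends to $e^{\beta\min f}$ and $e^{\beta\max f}$, respectively. For large $\beta$, it therefore equals $\pi_1/\pi_2$ at some $\theta$. The distributions $P_1\propto e^{(\theta+\beta)f}$ and $P_2\propto e^{\theta f}$ then satisfy $\pi_1P_1=e^{\beta f}\pi_2P_2$.

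By (L1), this realizes every nonconstant labelling of the $r$ basic configurations. The constant labellings come from $f=\pm(3-2\cdot1[x_v\ne0]-2\cdot1[x_{v'}\ne0])$, with $v,v'$ non-adjacent. Lemma 4.5 and (8) complete the proof. □

### 4.6. Two isolated vertices

**Proof of Proposition 3.1.** Regard $\mathcal X$ as a table, and fix a shattered set together with its label pairs. Fix labels $a\neq b$. The points with pair $\{a,b\}$ are the edges of a bipartite graph on all rows and columns. Call a row a *root* if it contains a point with pair $\{b,c\}$, $c\ne a$. Call a column a *root* if it contains a point with pair $\{a,c\}$, $c\ne b$.

Suppose that every component contains a root. Orient a spanning tree of each component towards one root. Assign to this root its defining point, and to every other vertex its outgoing edge. Label the points assigned to rows by $b$, and those assigned to columns by $a$. By shattering, some concept takes the value $b$ in every row and the value $a$ in every column.

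Take a score of this concept with unique maximizers, and write $F_a-F_b=\alpha(x_1)+\beta(x_2)$. The row maximizing $\alpha$ gives $\max\alpha+\min\beta<0$. The column minimizing $\beta$ gives $\max\alpha+\min\beta>0$, a contradiction.

Hence some component, with rows $R$ and columns $C$, has no root. The nonzero score
$$H^{ab}=1[x_1\in R]\,e_b+1[x_2\in C]\,e_a$$
is then annihilated by every functional $\phi_i(H)=H_{b_i}(x^i)-H_{a_i}(x^i)$ of the shattered set. If $H^{ab}$ is constant, it equals $e_a+e_b$.

The scores $H^{12}$ and $H^{23}$ can vary with $x_1$ only in the directions $e_2$ and $e_3$, and with $x_2$ only in the directions $e_1$ and $e_2$. So they could be proportional only if both were constant. But $e_1+e_2$ and $e_2+e_3$ are not proportional in $W$. The $\phi_i$ are independent by Lemma 4.5, so there are at most $D-2$ of them. □

## 5. Application of Natarajan dimension in estimating classification error

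Let a class with $k$ labels have Natarajan dimension $N$. Consider the sample size needed to come within $\varepsilon$ of the best error in the class, with probability at least $1-\delta$, for every distribution. For small $\varepsilon$ and $\delta$, it lies between
$$C_1\frac{N+\ln(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad C_2\frac{N\ln k+\ln(1/\delta)}{\varepsilon^2},$$
where $C_1,C_2$ are absolute constants [2]. The lower bound applies to every algorithm, and empirical risk minimization achieves the upper bound. Theorem 3.1 supplies $N$ exactly. Part (iii) shows that, under its hypothesis, prescribing the prior of the classifier does not reduce $N$.

**Example 5.1.** Consider ten classes of binary images on a $28\times28$ grid. Each graph below has $\psi\ge392$ and no universal vertex. The values hold both for a free prior and for every prescribed prior.

| Graph | $r$ | Ndim | Edim |
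|---|---|---|---|
| No edges (naive Bayes) | 785 | 7064 | 7065 |
| Spanning tree of the grid (tree augmented naive Bayes) | 1568 | 14111 | 14112 |
| Full grid | 2297 | 20672 | 20673 |

## 6. Discussion

The dimension of the toric ideal continues to govern the complexity of Markov network classifiers with more than two classes. In the range of Theorem 3.1, however, the equality between the shattering dimension and the Euclidean dimension holds only for two classes.

Three questions remain open. When $k\ge3$ and $G$ has universal vertices, we have determined the Natarajan dimension, but have only placed the Euclidean dimension between $(k-1)r-s+1$ and $(k-1)r$. For prescribed priors, we do not know whether a threshold linear in $k$ is necessary. Finally, we have not determined the dimensions for the exceptional graphs of Corollary 3.1, and Proposition 3.1 shows that some of them need a different formula.
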